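\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corol}[thm]{Corollary}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eop}{\hfill$\Box$\vskip 0.3cm\par}

\begin{document}

\title{Sharp relations between the poles and the eigenvalues\\ of real Hankel operators of finite rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inverse eigenvalue problem for the Hankel operator of a stable real scalar rational function is studied when the poles, real or not, are prescribed. If the singular values $s_1>\cdots>s_n>0$ are distinct, the arguments of the poles are shown to obey inequalities of Weyl type. All of these become equalities for a function built from the symmetric anti-bidiagonal matrix with spectrum $(s_1,-s_2,s_3,\ldots)$. This determines exactly which complex numbers can be poles. In the other direction, the spectrum $(s_1,-s_2,s_3,\ldots)$ is realized with any $n$ poles that are closed under conjugation and have damping ratios at least $(s_1-s_n)/(s_1+s_n)$. This bound is best possible for every even $n$. As a consequence, Landau's theorem on the spectra of real symmetric Toeplitz matrices extends to pencils with an arbitrary positive definite Toeplitz mass matrix.
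\end{abstract}

\section{Introduction}

This paper is about the constraints that link the poles of a real rational function
\begin{equation}\label{system}
G(z)=\frac{p(z)}{q(z)}=\int_0^\infty h(t)e^{-zt}\,dt,\qquad q(z)=\prod_{j=1}^n(z+a_j),\quad \re a_j>0,
\end{equation}
to the eigenvalues of its Hankel operator
$$(\Gamma f)(t):=\int_0^\infty h(t+t')f(t')\,dt',\qquad f\in L^2(0,\infty).$$

The starting point is a theorem of Holtz~\cite{Ho}: a real $n$-tuple is the spectrum of a symmetric anti-bidiagonal matrix with positive parameters exactly when
\begin{equation}\label{spec}
\lambda_1>-\lambda_2>\lambda_3>\cdots>(-1)^{n-1}\lambda_n>0,
\end{equation}
and that matrix is unique. For a fixed $q$, the operators $\Gamma$ also form an $n$-dimensional linear family of symmetric matrices of order $n$. The alternating spectra~(\ref{spec}) turn out to play a special role in every such family, and Holtz's matrix yields the most oscillatory poles that a given list of singular values permits.

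When the poles are free, the spectra of self-adjoint Hankel operators are known from the work of Ober~\cite{Ob}, Megretskii, Peller and Treil~\cite{MPT}, and G\'erard and Grellier~\cite{GG}. With fixed poles and {\em complex\/} coefficients, arbitrary positive singular values are realized in~\cite[Theorem~3.7.10]{HR}. Real coefficients, which are the ones needed in model reduction~\cite{Gl}, behave differently. For instance, the singular values merge in pairs as the damping of the poles tends to zero~\cite{Jo}. Theorem~\ref{necessary} gives exact inequalities of this kind for every order $n$. Theorem~\ref{sufficient} is an existence theorem for arbitrary stable denominators. Its closest predecessor is Landau's theorem~\cite{La} that every real $n$-tuple is the spectrum of a real symmetric Toeplitz matrix, which corresponds to one denominator and to the limit $s_1/s_n\to1$ (see Corollary~\ref{pencil}).

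Throughout, $p$ and $q$ are real and coprime, and $\deg p<n$. For $n\geq3$, the necessary condition and the sufficient condition below are each sharp in the sense stated, but they do not coincide. Neither a description of all compatible pairs of poles and eigenvalues nor uniqueness of the realizing function is claimed.

\section{Definitions and notation}

A function~(\ref{system}) is called a {\em system of order\/} $n$, and a polynomial $q$ as in~(\ref{system}) is called {\em stable}. By Kronecker's theorem, the self-adjoint operator $\Gamma$ has rank $n$. Its nonzero eigenvalues form the {\em spectrum\/} $\Lambda=(\lambda_1,\ldots,\lambda_n)$ of the system. They are ordered so that the {\em singular values\/} $s_j:=|\lambda_j|$ do not increase. The letter $\Lambda$ also denotes $\diag(\lambda_1,\ldots,\lambda_n)$. An $n$-tuple is {\em realized over\/} $q$ if it is the spectrum of a system with denominator $q$.

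The {\em poles\/} of the system are the numbers $-a_j$. Their {\em angles\/} $\alpha_j:=\arg a_j\in(-\pi/2,\pi/2)$ are ordered so that $\alpha_1\geq\cdots\geq\alpha_n$; thus $\alpha_j\geq0$ for $j\leq n/2$. The number $\cos\alpha_j$ is the {\em damping ratio\/} of the pole $-a_j$.

The principal minor of a matrix $C$ on an index set $S$ is denoted by $C[S]$, with $C[\emptyset]=1$. Also, $w_S:=\prod_{i\in S}w_i$, $\R^n_+:=(0,\infty)^n$, and
$$\Sigma:=\diag(1,-1,1,\ldots).$$
For nonzero real numbers $\lambda_i$ with distinct moduli, put
$$K_{ij}:=\left(\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j}\right)^2,\qquad K_S:=\prod_{i,j\in S,\ i<j}K_{ij}.$$
The Cauchy matrix $\Omega:=[1/(\lambda_i+\lambda_j)]$ satisfies (see, e.g.,~\cite{Sc})
\begin{equation}\label{cauchy}
\Omega[S]=\frac{K_S}{\prod_{i\in S}2\lambda_i},\qquad
(\Omega^{-1})_{ij}=\frac{\rho_i\rho_j}{\lambda_i+\lambda_j},\qquad
\rho_i:=2\lambda_i\prod_{j\neq i}\frac{\lambda_i+\lambda_j}{\lambda_i-\lambda_j}.
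\end{equation}

Given $s_1>\cdots>s_n>0$, define the positive definite matrix
\begin{equation}\label{defC}
C:=\left[\sqrt{r_ir_j}\;\frac{2\sqrt{s_is_j}}{s_i+s_j}\right]_{i,j=1}^n,\qquad
r_i:=\prod_{j\neq i}\frac{s_i+s_j}{|s_i-s_j|},
\end{equation}
and let $\mu_1\geq\cdots\geq\mu_n$ be its eigenvalues. Formula~(\ref{cauchy}), applied to the $s_i$, gives
\begin{equation}\label{selfdual}
C^{-1}=\Sigma C\Sigma,\qquad\hbox{hence}\quad \mu_j\mu_{n+1-j}=1.
\end{equation}

Finally, Holtz's theorem is used in its equivalent Jacobi form~\cite[Corollary~2]{Ho}: every $n$-tuple~(\ref{spec}) is the spectrum of a unique matrix
\begin{equation}\label{holtz}
B=\left[\begin{array}{cccc} c_1&c_2&&\\ c_2&0&\ddots&\\ &\ddots&\ddots&c_n\\ &&c_n&0\end{array}\right],\qquad c_1,\ldots,c_n>0.
\end{equation}
The matrix $\sgn B$ is obtained from $B$ by replacing each eigenvalue with its sign.

\section{Results}

There are two main results. The first restricts the poles in terms of the singular values.

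\begin{thm}\label{necessary}
Let $s_1>\cdots>s_n>0$, and let $\mu_1\geq\cdots\geq\mu_n$ be the eigenvalues of the matrix~(\ref{defC}). The angles of every system with singular values $s_1,\ldots,s_n$ satisfy
\begin{equation}\label{weyl}
\prod_{j=1}^k\tan\left(\frac\pi4+\frac{\alpha_j}2\right)\leq\prod_{j=1}^k\mu_j,\qquad 1\leq k\leq n/2.
\end{equation}
There is a system with spectrum $(s_1,-s_2,s_3,\ldots)$ for which equality holds for all $k$. Its poles are the eigenvalues of $-\Sigma\sgn B$, where $B$ is the matrix~(\ref{holtz}) with the same spectrum.
\end{thm}

The second realizes poles and spectrum simultaneously.

\begin{thm}\label{sufficient}
Let $q$ be a real stable polynomial of degree $n$, and let $\zeta$ be the least damping ratio of its zeros.
\begin{itemize}
\item[\rm(i)] An $n$-tuple $\Lambda$ is realized over $q$ whenever
\begin{equation}\label{flat}
\lambda_1\geq-\lambda_2\geq\cdots\geq(-1)^{n-1}\lambda_n>0\qquad\hbox{and}\qquad\frac{s_1-s_n}{s_1+s_n}\leq\zeta.
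\end{equation}
\item[\rm(ii)] Alternation is needed. If the signs $\varepsilon_1,\ldots,\varepsilon_n$ do not alternate, there are $s_1>\cdots>s_n>0$, with $s_1/s_n$ arbitrarily close to $1$, such that $(\varepsilon_js_j)$ is not realized over $q$.
\item[\rm(iii)] For even $n$, the bound is the best possible one in terms of $\zeta$. If $0<\zeta<\zeta'<1$, there are a denominator of degree $n$, all of whose zeros have damping ratio $\zeta$, and a list with $(s_1-s_n)/(s_1+s_n)=\zeta'$ that is not the list of singular values of any system with this denominator.
\end{itemize}
\end{thm}

If all poles are real, then $\zeta=1$ and the second condition in~(\ref{flat}) is vacuous.

Both proofs begin with a reduction to matrices. A real pair $(A,b)$ is a {\em model\/} of $q$ if
\begin{equation}\label{model}
A+A^T=bb^T,\qquad\det(zI+A)=q(z).
\end{equation}
The following lemma is a version of the balanced realization~\cite{Ob},~\cite{MPT}. Its proof is included for completeness.

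\begin{lemma}\label{reduce}
{\rm(a)} Every real stable $q$ has a model. For any model, the $n$-tuples realized over $q$ are the spectra of the invertible real symmetric matrices $H$ with $AH=HA^T$. In particular, a limit of $n$-tuples realized over $q$ is realized over $q$ if it has no zero entry.

{\rm(b)} If $|\lambda_1|>\cdots>|\lambda_n|>0$, then $\Lambda$ is realized over exactly the polynomials
\begin{equation}\label{qw}
q_w(z):=\sum_{S\subseteq\{1,\ldots,n\}}K_Sw_Sz^{n-\#S},\qquad w\in\R^n_+.
\end{equation}
Each $q_w$ is stable and has a model with $A\Lambda=\Lambda A^T$ and $b^T(zI+A)^{-1}\Lambda b=p_w(z)/q_w(z)$, where
\begin{equation}\label{pw}
p_w(z):=2\sum_S\Bigl(\sum_{i\in S}\lambda_i\Bigr)K_Sw_Sz^{n-\#S}.
\end{equation}
\end{lemma}

\noindent{\bf Proof.} (a) Let $V\subset L^2(0,\infty)$ be the space of real solutions of $q(d/dt)y=0$. The operator $-d/dt$ on $V$, with the vector representing $y\mapsto y(0)$, is a model. For any model, $\frac d{dt}\|e^{-tA}x\|^2=-(b^Te^{-tA}x)^2$, so ${\cal O}x:=b^Te^{-tA}x$ maps $\R^n$ isometrically onto $V$.

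The Hankel operator of a system with denominator $q$ is self-adjoint with range $V$. Hence it equals ${\cal O}H{\cal O}^*$ for an invertible symmetric $H$. The kernel $b^Te^{-tA}He^{-t'A^T}b$ of such an operator is annihilated by $\partial_t-\partial_{t'}$ if and only if $AH=HA^T$. In that case $G(z)=b^T(zI+A)^{-1}Hb$, and no factor of $q$ cancels because the rank is $n$. The last assertion follows by compactness, since the admissible $H$ lie in a linear space.

(b) After an orthogonal change of basis, $H=\Lambda$. The equations $A+A^T=bb^T$ and $A\Lambda=\Lambda A^T$ then say that
$$A_{ij}=\frac{\lambda_ib_ib_j}{\lambda_i+\lambda_j}.$$
By~(\ref{cauchy}), $\det(zI+A)=q_w(z)$ with $w_i=b_i^2/2$, and stability forces all $w_i>0$.

Conversely, let all $b_i\neq0$, and let $Ax=ax$ with $x\neq0$. Then $2\re a\,\|x\|^2=|b^Tx|^2$. If $\re a\leq0$, then $\re a=0$, $b^Tx=0$ and $A^Tx=-ax$, so that $A\Lambda x=-a\Lambda x$. Repeating the argument gives $b^T\Lambda^kx=0$ for all $k$, which is impossible. So $q_w$ is stable. Finally,
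$$b^T(zI+A)^{-1}\Lambda b=\tr\bigl((zI+A)^{-1}(\Lambda A+A\Lambda)\bigr)=\frac d{dt}\Big|_{t=0}\log\det(zI+e^{t\Lambda}Ae^{t\Lambda}).$$
The last determinant is $q_w$ with $w_i$ replaced by $w_ie^{2t\lambda_i}$. This gives~(\ref{pw}). \eop

\noindent{\bf Proof of Theorem~\ref{necessary}.} {\em Removal of the signs.} Let $\lambda_i=\varepsilon_is_i$ with arbitrary signs $\varepsilon_i$. Put
$$E:=\diag(\varepsilon_i),\qquad E_\pm:=(I\pm E)/2,\qquad S_-:=\{i:\varepsilon_i=-1\},\qquad d_i:=\prod_{j\neq i}K_{ij}^{-1/2}.$$
By~(\ref{cauchy}) and~(\ref{defC}),
$$C[S]=\prod_{i\in S,\ j\notin S}\frac{s_i+s_j}{|s_i-s_j|}.$$
Two indices are separated by the symmetric difference $S\triangle S_-$ if and only if they are separated by exactly one of $S$ and $S_-$. Therefore
\begin{equation}\label{cut}
\frac{C[S\triangle S_-]}{C[S_-]}=\prod_{i\in S,\ j\notin S}K_{ij}^{-1/2}=d_SK_S.
\end{equation}
Now perform a principal pivot transform on $C$. Let
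$$X:=E_++E_-C,\qquad Y:=E_+C+E_-,\qquad D:=\diag(w_i/d_i).$$
Expanding by rows and using~(\ref{cut}) yields
$$\det(zX+DY)=\sum_SD[S]\,C[S\triangle S_-]\,z^{n-\#S}=C[S_-]\,q_w(z).$$
By Lemma~\ref{reduce}, the numbers $a_j$ of any system with spectrum $\Lambda$ are thus the eigenvalues of
$$N:=D^{1/2}YX^{-1}D^{1/2}$$
for some positive diagonal $D$. The matrix $N$ is congruent to $X^TY=E_+C+CE_-=C+\frac12(EC-CE)$, and hence to $I+Q$, where
$$Q:=\tfrac12(P-P^T),\qquad P:=C^{-1/2}EC^{1/2}.$$

{\em The inequalities.} Let $\gamma_1\geq\cdots\geq\gamma_n$ be the singular values of $P$. Horn's inequality for the singular values of a product~\cite[Theorem~3.3.4]{HJ}, together with~(\ref{selfdual}), gives
\begin{equation}\label{horn}
\gamma_1\cdots\gamma_k\leq\mu_1\cdots\mu_k.
\end{equation}
Since $P^2=I$, the matrices $P^TP$ and $PP^T$ are mutually inverse, and $4Q^TQ=P^TP+PP^T-2I$. So $\gamma_j\gamma_{n+1-j}=1$. The spectrum of the Hermitian matrix $Q/\ii$ is symmetric about zero, and it therefore consists of the numbers
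$$\tan\beta_j:=\tfrac12(\gamma_j-\gamma_j^{-1}),\qquad|\beta_j|<\pi/2.$$
We claim that
\begin{equation}\label{phases}
\alpha_1+\cdots+\alpha_k\leq\beta_1+\cdots+\beta_k.
\end{equation}
This is a known relation between the eigenvalues of a matrix and its angles under congruence (cf.~\cite{HS},~\cite{FJ}), and the proof is short. Suppose $N_1$ and $N_2$ are Hermitian and $N_1$ is positive definite. The sum of the arguments of the eigenvalues of $N_1+\ii N_2$ equals the sum of the arctangents of the eigenvalues of $N_1^{-1}N_2$. Indeed, both sums are continuous arguments of $\det(N_1+\ii N_2)$ on a convex set, and both vanish at the identity. Apply this to the restriction of $N$ to an invariant subspace with eigenvalues $a_1,\ldots,a_k$. By the Courant--Fischer theorem, the $j$th largest eigenvalue of the resulting matrix $N_1^{-1}N_2$ is at most $\tan\beta_j$. This proves~(\ref{phases}).

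The function $\ell(\alpha):=\log\tan(\pi/4+\alpha/2)$ has derivative $1/\cos\alpha$, so it is increasing and convex on $[0,\pi/2)$. Such a function preserves the weak majorization~(\ref{phases}) of the first $\lfloor n/2\rfloor$ angles. As $\ell(\beta_j)=\log\gamma_j$, inequality~(\ref{weyl}) follows from~(\ref{horn}).

{\em Equality.} Take $E=\Sigma$ and $w=d$, so that $D=I$. By~(\ref{selfdual}), $P=\Sigma C$, and so $\gamma_j=\mu_j$. Also $Y^TY-X^TX=C\Sigma C-\Sigma=0$, so $N$ is orthogonal. Its Hermitian and skew-Hermitian parts are then diagonal in one orthonormal basis, whence $\alpha_j=\beta_j$. Thus~(\ref{weyl}) is an equality for every $k$.

It remains to identify $q_d$. The matrix~(\ref{holtz}) satisfies $B\Sigma+\Sigma B=\diag(2c_1,0,\ldots,0)$. Write $B=O\Lambda O^T$ with $O$ orthogonal, and put $U:=O^T\Sigma O$. Then $\Lambda U+U\Lambda=vv^T$ for a real vector $v$, that is, $U_{ij}=v_iv_j/(\lambda_i+\lambda_j)$. The identity $U^2=I$ gives $(\Omega^{-1})_{ij}=v_i^2v_j^2/(\lambda_i+\lambda_j)$. Comparison with~(\ref{cauchy}) shows that $v_i^2=|\rho_i|=2s_id_i$. Hence $(U\Sigma)[S]=d_SK_S$ and $\det(zI+U\Sigma)=q_d(z)$. Since $OU\Sigma O^T=\Sigma\sgn B$, the proof is complete. \eop

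Like Landau's proof~\cite{La}, the next one uses topological degree. The degree of the whole map $w\mapsto q_w$ is of no use, because the contributions of its preimages cancel. The remedy is a winding number that splits the domain into parts, one of which has degree $\pm1$.

\medskip
\noindent{\bf Proof of Theorem~\ref{sufficient}.} The case $n=1$ is trivial, so let $n\geq2$.

{\em One pair of poles.} Let $(A,b)$ be a model and let $H$ be as in Lemma~\ref{reduce}(a). If $Ax=ax$ and $Ax'=a'x'$, then by~(\ref{model})
\begin{equation}\label{gram}
(a+a')\,x^Tx'=(b^Tx)(b^Tx').
\end{equation}
The same holds for eigenvectors of $A^T$. Taking $x'=\bar x$ shows that no eigenvector is orthogonal to $b$. Each eigenvalue $a$ therefore has unique eigenvectors $x_a$ of $A$ and $y_a$ of $A^T$ with $b^Tx_a=b^Ty_a=1$. By~(\ref{model}), $y_a=(aI+A)^{-1}b$. Since $AH=HA^T$,
$$Hy_a=\phi(a)x_a,\qquad\hbox{where}\quad\phi(z):=b^TH(zI+A)^{-1}b.$$
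In particular, $\phi(a)\neq0$, and $\phi(a)$ is real when $a$ is real. Transposing, and applying the Sherman--Morrison formula to $zI+A^T=zI-A+bb^T$, one finds
\begin{equation}\label{phi}
\phi(z)=\frac{\det(zI-A)}{q(z)}\;b^T(zI-A)^{-1}Hb=(-1)^{n-1}\frac{p(-z)}{q(z)}.
\end{equation}

Let $a$ be non-real, $\alpha:=\arg a$, and $\psi:=\arg\phi(a)$. By~(\ref{gram}), both $\re(e^{\ii\theta}x_a)$ and $\re(e^{\ii\theta}y_a)$ have squared norm $(1+\cos\alpha\cos(2\theta-\alpha))/(4\re a)$. So for $y=\re(e^{\ii\theta}y_a)$,
\begin{equation}\label{ratio}
\frac{\|Hy\|^2}{\|y\|^2}=|\phi(a)|^2\,\frac{1+\cos\alpha\,\cos(2\theta+2\psi-\alpha)}{1+\cos\alpha\,\cos(2\theta-\alpha)}.
\end{equation}
The left side lies between $s_n^2$ and $s_1^2$. If $\phi(a)$ is purely imaginary, comparison of the values at $2\theta=\alpha$ and $2\theta=\alpha+\pi$ gives $s_1/s_n\geq(1+\cos\alpha)/(1-\cos\alpha)$. Hence, for every eigenvalue $a$ of $A$,
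\begin{equation}\label{key}
\cos(\arg a)>\frac{s_1-s_n}{s_1+s_n}\quad\Longrightarrow\quad\re\phi(a)\neq0.
\end{equation}

{\em The index.} Every $n$-tuple satisfying~(\ref{flat}) is a limit of $n$-tuples for which all inequalities in~(\ref{flat}) are strict. By Lemma~\ref{reduce}(a), it suffices to prove~(i) for one of these. Fix such a $\Lambda$. Identify a polynomial $z^n+e_1z^{n-1}+\cdots+e_n$ with $(e_1,\ldots,e_n)$, and consider
$$F:\R^n_+\to\R^n_+,\qquad F(w):=q_w.$$
This map is proper, because $e_1=\sum w_i$ and $e_n$ is a positive multiple of $\prod w_i$.

Let ${\cal S}\subset\R^n_+$ be the set of real stable polynomials all of whose damping ratios exceed $(s_1-s_n)/(s_1+s_n)$. It is open and contains $q$. It is also connected, since the angles can be shrunk to zero within it. We must show that $\cal S$ lies in the range of $F$. Put ${\cal U}:=F^{-1}({\cal S})$.

For $w\in\R^n_+$, let $-a_j$ be the zeros of $q_w$, let $\phi$ be given by~(\ref{phi}) with $p_w$ and $q_w$, and put
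$$\Theta(w):=\prod_{\im a_j>0}\phi(a_j)\big/\overline{\phi(a_j)},$$
counting multiplicities. A factor tends to $1$ as $a_j$ reaches the real axis, because $\phi(a_j)$ then tends to a nonzero real number. So $\Theta$ maps $\R^n_+$ continuously to the unit circle, and $\Theta=e^{2\ii\Psi}$ for a continuous real function $\Psi$ on $\R^n_+$. On $\cal U$, implication~(\ref{key}) provides a second continuous function with this property, namely
$$\Psi_0(w):=\sum_{\im a_j>0}\arctan\frac{\im\phi(a_j)}{\re\phi(a_j)}.$$
The {\em index\/} $(\Psi-\Psi_0)/\pi$ is therefore a locally constant integer on $\cal U$. Each of its level sets is open and closed in $\cal U$, so $F$ maps it properly to $\cal S$, with a well-defined degree.

{\em The index of widely separated weights.} For a permutation $\tau$ and a large constant $L$, let
$$W_\tau:=\{w\in\R^n_+:\ w_{\tau(k)}\geq Lw_{\tau(k+1)},\ \ k=1,\ldots,n-1\}.$$
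Whenever $\tau$ sorts $w$ decreasingly, (\ref{qw}) shows that
\begin{equation}\label{size}
\min_SK_S\leq\frac{e_k}{w_{\tau(1)}\cdots w_{\tau(k)}}\leq2^n\max_SK_S.
\end{equation}
So for large $L$ we have $e_k^2>4e_{k-1}e_{k+1}$ on $W_\tau$ for $0<k<n$, where $e_0=1$. These inequalities force all zeros of $q_w$ to be real~\cite{Hu}. Thus $W_\tau\subset{\cal U}$, and on this convex set $\Psi_0=0$ and $\Psi$ has a constant value $\Psi_\tau$. We claim that
\begin{equation}\label{inv}
\Psi_\tau-\Psi_{\rm id}=\pi\cdot\#\{(i,j):\ i<j,\ \ j-i\hbox{ odd},\ \ \tau^{-1}(i)>\tau^{-1}(j)\}.
\end{equation}

Every permutation is reached from the identity by adjacent interchanges, each creating one inversion. So let $i:=\tau(k)<j:=\tau(k+1)$, and let $\tau'$ be $\tau$ with these two values interchanged. For large $R$, join $W_\tau$ to $W_{\tau'}$ by the path
$$w_i=t,\qquad w_j=1/t,\qquad w_{\tau(l)}=R^{k-l}\ \ (l<k),\qquad w_{\tau(l)}=R^{k+1-l}\ \ (l>k+1),$$
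where $t$ decreases from $L$ to $1/L$. All limits below are taken as $R\to\infty$ and are uniform in $t$.

Put $S_l:=\{\tau(1),\ldots,\tau(l)\}$. For $l\neq k,k+1$, a positive multiple of $q_w(w_{\tau(l)}z)$ tends to $z^{n-l}(K_{S_{l-1}}z+K_{S_l})$. Hence $q_w$ has a simple real zero of the order of $w_{\tau(l)}$. These $n-2$ zeros contribute nothing to $\Theta$.

To find the other two, put $S:=S_{k-1}$, $u:=w_iK_{S\cup\{i\}}/K_S$, and $v:=w_jK_{S\cup\{j\}}/K_S$. Then
$$\frac{q_w(z)}{K_Sw_S}\to z^{n-k-1}\hat q(z),\qquad
\frac{p_w(z)}{K_Sw_S}\to z^{n-k-1}\Bigl(\hat p(z)+2\hat q(z)\sum_{l\in S}\lambda_l\Bigr),$$
where
$$\hat q(z):=z^2+(u+v)z+K_{ij}uv,\qquad\hat p(z):=2(\lambda_iu+\lambda_jv)z+2(\lambda_i+\lambda_j)K_{ij}uv$$
are the polynomials~(\ref{qw}) and~(\ref{pw}) for the pair $(\lambda_i,\lambda_j)$. The two remaining zeros thus tend to the zeros $-a$ of $\hat q$. By~(\ref{phi}), the corresponding values of $\phi$ tend to $(-1)^{k-1}\hat\phi(a)$, where $\hat\phi(a):=-\hat p(-a)/\hat q(a)\neq0$. Therefore $\Theta$ converges uniformly along the path to the function $\Theta$ of the problem of order two. The increment $\Psi_{\tau'}-\Psi_\tau$ does not depend on $R$, so it may be computed in that problem.

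The discriminant of $\hat q$ is $(u-v)^2-4(K_{ij}-1)uv$. Along the path $uv$ is constant and, $L$ being large, $u-v$ decreases from a large positive value to a large negative one. If $j-i$ is even, then $\lambda_i\lambda_j>0$ and $K_{ij}<1$. The zeros stay real, and the increment is $0$. If $j-i$ is odd, then $K_{ij}>1$. The zeros are non-real on exactly one interval, along which $u-v$ changes from positive to negative. There $a+\bar a=u+v$ and $a\bar a=K_{ij}uv$, so
$$(u+v)\,\hat\phi(a)=\lambda_iu+\lambda_jv-(\lambda_i+\lambda_j)\bar a
=\tfrac12(\lambda_i-\lambda_j)(u-v)+\ii(\lambda_i+\lambda_j)\im a.$$
Since $|\lambda_i|>|\lambda_j|$, the numbers $\lambda_i\pm\lambda_j$ have the same sign. For the zero with $\im a>0$, the argument of $\hat\phi(a)$ therefore increases by $\pi$. This proves~(\ref{inv}).

Every permutation other than the identity inverts some pair $(i,i+1)$. Consequently the level set ${\cal U}_0$ of the index that contains $W_{\rm id}$ meets no other $W_\tau$.

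{\em The degree.} Let $q^*$ have the coefficients $e_k=R^{-k(k+1)/2}$, with $R$ large. Its zeros are real, so $q^*\in{\cal S}$. By~(\ref{size}), every solution of $F(w)=q^*$ lies in one of the boxes
$$\{w:\ 1/L'\leq R^kw_{\tau(k)}\leq L',\ \ k=1,\ldots,n\},$$
where $L'$ is a large constant independent of $R$. For large $R$, the box for $\tau$ is contained in $W_\tau$. The solutions in ${\cal U}_0$ are therefore exactly those in the box for the identity. On that box, in the coordinates $\omega_k:=R^kw_k$,
$$R^{k(k+1)/2}e_k\to K_{\{1,\ldots,k\}}\,\omega_1\cdots\omega_k,\qquad k=1,\ldots,n,$$
uniformly together with first derivatives. The limit map is a diffeomorphism of $\R^n_+$, and it takes the value $(1,\ldots,1)$ in the interior of the box. So for large $R$ the equation $F(w)=q^*$ has exactly one solution in ${\cal U}_0$, and the Jacobian there is nonzero.

The proper map $F:{\cal U}_0\to{\cal S}$ thus has degree $\pm1$ and is onto. By Lemma~\ref{reduce}(b), this proves~(i).

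{\em Necessity of alternation.} Suppose $H$ has a multiple eigenvalue $\lambda$. Choose a corresponding eigenvector $x$ with $b^Tx=0$. Then $A^Tx=-Ax\neq0$ and $HA^Tx=AHx=-\lambda A^Tx$, so $-\lambda$ is also an eigenvalue. Now let $\varepsilon_i=\varepsilon_{i+1}$. Take a nonincreasing list close to $(1,\ldots,1)$ whose only coincidence is $s_i=s_{i+1}$. Then $(\varepsilon_js_j)$ is not realized over $q$. By Lemma~\ref{reduce}(a), neither is any sufficiently close $n$-tuple. This proves~(ii).

{\em Sharpness.} Let $\cos\alpha=\zeta$ and $\kappa:=(1+\zeta)/(1-\zeta)$. Take the poles $-R^je^{\pm\ii\alpha}$, $j=1,\ldots,n/2$. For $a=R^je^{\ii\alpha}$, let $X_j$ be the plane spanned by $\re x_a$ and $\im x_a$, and define $Y_j$ likewise from $y_a$. By~(\ref{gram}), the planes $X_j$ become mutually orthogonal as $R\to\infty$, and so do the planes $Y_j$. Every admissible $H$ maps $Y_j$ onto $X_j$. Its singular values therefore agree with those of these $n/2$ restrictions up to factors $1+o(1)$, uniformly in $H$.

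The right side of~(\ref{ratio}) lies between $|\phi(a)|^2/\kappa$ and $|\phi(a)|^2\kappa$, so the two singular values of each restriction have ratio at most $\kappa$. Hence $s_1/s_2\leq\kappa+o(1)$. For large $R$, this excludes the list $(\kappa',1,\ldots,1)$ with $\kappa':=(1+\zeta')/(1-\zeta')$ and proves~(iii). \eop

The case $k=1$ of Theorem~\ref{necessary} settles the problem for a single pole.

\begin{corol}\label{single}
Let $s_1>\cdots>s_n>0$. A number $-a\neq0$ is a pole of some system with these singular values if and only if
$$\frac{\re a}{|a|}\geq\frac{2\mu_1}{1+\mu_1^2}.$$
\end{corol}

\noindent{\bf Proof.} For $n=1$ this is clear. For $n\geq2$, the condition is equivalent to $\tan(\pi/4+|\arg a|/2)\leq\mu_1$ with $|\arg a|<\pi/2$, so it is necessary by~(\ref{weyl}). For alternating signs, the largest angle of $q_w$ is continuous in $w$. It vanishes on $W_{\rm id}$ and attains the bound at $w=d$, so it takes all values in between. Multiplying $w$ by a positive constant multiplies the poles by the same constant. \eop

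For example, the singular values $(4,2,1)$ give $\mu_1+1+1/\mu_1=\tr C=19$. The possible damping ratios then fill the interval $[1/9,1]$.

There is also a sharp bound that does not depend on the order.

\begin{corol}\label{theta}
Let $0<\xi<1$. If the singular values of a system satisfy $s_{j+1}\leq\xi s_j$ for all $j<n$, then each of its poles has damping ratio at least
$$\prod_{m=1}^\infty\left(\frac{1-\xi^{2m-1}}{1+\xi^{2m-1}}\right)^4.$$
No larger constant is valid for all $n$.
\end{corol}

\noindent{\bf Proof.} Let $\theta_3(x):=\sum_{m\in\mathbb Z}x^{m^2}$, $\theta_4(x):=\theta_3(-x)$, and $\eta:=\sqrt\xi$. The stated product equals $\theta_4(\xi)^2/\theta_3(\xi)^2$. We use the classical identities~\cite[Chapters~2 and~3]{BB}
$$\prod_{m\geq1}\frac{1-\xi^m}{1+\xi^m}=\theta_4(\xi),\qquad\sum_{m\in\mathbb Z}\frac{2\eta^{|m|}}{1+\xi^{|m|}}=\theta_3(\eta)^2,$$
$$\theta_4(\xi)^2=\theta_3(\eta)\theta_4(\eta),\qquad2\theta_3(\xi)^2=\theta_3(\eta)^2+\theta_4(\eta)^2.$$
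The hypothesis gives $r_i\leq\theta_4(\xi)^{-2}$ and
$$0<C_{ij}\leq\frac1{\theta_4(\xi)^2}\cdot\frac{2\eta^{|i-j|}}{1+\xi^{|i-j|}}.$$
Bounding $\mu_1$ by the largest row sum yields $1\leq\mu_1\leq\mu:=\theta_3(\eta)/\theta_4(\eta)$. Since $2\mu/(1+\mu^2)=\theta_4(\xi)^2/\theta_3(\xi)^2$, the bound follows from Corollary~\ref{single}. For $s_j=\xi^j$, the $i$th row sum of $C$ tends to $\mu$ as $i$ and $n-i$ tend to infinity. The Rayleigh quotient of $(1,\ldots,1)$ then shows that $\mu_1\to\mu$, and Corollary~\ref{single} gives sharpness. \eop

The last corollary comes from letting $s_1/s_n\to1$ in Theorem~\ref{sufficient}, so that the restriction on the poles disappears. For $M=I$ it is the existence theorem of Landau~\cite{La}.

\begin{corol}\label{pencil}
Let $M$ be a positive definite real symmetric Toeplitz matrix of order $n$, and let $\nu_1\geq\cdots\geq\nu_n$ be real. There is a real symmetric Toeplitz matrix $T$ such that the zeros of $\det(T-\nu M)$ are $\nu_1,\ldots,\nu_n$.
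\end{corol}

\noindent{\bf Proof.} Give $\R^n$ the inner product defined by $M$, and take all transposes with respect to it. For $x\in\R^{n-1}$, put $x':=(x,0)$ and $x'':=(0,x)$. The vectors $x'+x''$ form a hyperplane; let $b$ be a unit normal to it. Define $Z(x'+x''):=x'-x''$ on $b^\perp$. A symmetric bilinear form $f$ has a Toeplitz matrix if and only if $f(x',x')=f(x'',x'')$ for all $x$, that is,
\begin{equation}\label{toep}
f(Zu,u)=0\qquad\hbox{for all }u\perp b.
\end{equation}
The inner product itself has this property. Extend $Z$ to $\R^n$ by requiring $\langle Zb,b\rangle=1/2$ and $\langle Zb,u\rangle=-\langle b,Zu\rangle$ for $u\perp b$. Then $Z+Z^T=bb^T$. The equation $x'-x''=a(x'+x'')$ has no nonzero complex solution $x$, so no eigenvector of $Z$ is orthogonal to $b$. All eigenvalues of $Z$ therefore have positive real part, and $(A,b)$ with $A:=Z^T$ is a model of a stable polynomial.

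For small $\delta>0$, Theorem~\ref{sufficient}(i) and Lemma~\ref{reduce}(a) give a self-adjoint $H$ with $AH=HA^T$ and eigenvalues $(-1)^{j-1}\sqrt{1+\delta\nu_j}$. The self-adjoint operator $D_\delta:=(H^2-I)/\delta$ has eigenvalues $\nu_j$. With $c:=Hb$ we have $AH^2+H^2A^T=H(A^T+A)H=cc^T$, so
$$AD_\delta+D_\delta A^T=(cc^T-bb^T)/\delta.$$
The left side is bounded as $\delta\to0$. Hence $\langle c,b\rangle^2\to1$, and $\langle c,b\rangle\langle c,u\rangle=O(\delta)$ for $u\perp b$. It follows that
$$2\langle D_\delta Zu,u\rangle=\langle c,u\rangle^2/\delta=O(\delta).$$
Let $D$ be a limit point of the $D_\delta$. It has eigenvalues $\nu_j$, and the form $\langle D\,\cdot\,,\cdot\,\rangle$ satisfies~(\ref{toep}). The matrix $T:=MD$ of this form is the required one. \eop

\end{document}
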